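# A sharp lower bound for radial function manifolds with arbitrary profiles in dimension $d\ge4$

Claude

*Autonomous unpublished manuscript*

**Abstract** We consider sums of $n$ radial functions with centers outside the open unit ball $\mathbb B^d$ and with arbitrary profiles. Only the sum is required to be square integrable. For $d\ge4$ we prove that, up to a constant factor, such sums approximate a radial function in $L^2(\mathbb B^d)$ no better than polynomials of degree $Cn$. Up to the constants, this bound is attained with centers on the unit sphere if the profiles are unrestricted, and with polynomial profiles if the centers may leave the sphere. Consequently, for $d\ge4$, $r>d(1/p-1/2)$ and unrestricted profiles, the Sobolev class $W_p^r$ and its radial subclass are approximated with the exact order $n^{-r+d(1/p-1/2)_+}$. For $d=3$ we obtain this order for the full class when $p\ge2$.

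**Keywords** radial function, rate of approximation, Sobolev class, spherical harmonics, functional equation

**MSC(2020):** 41A25, 41A30, 41A63, 39B22

## 1 Introduction

A radial function manifold consists of sums

$$R(x)=\sum_{i=1}^n g_i(|x-a_i|^2),\qquad x\in\mathbb B^d,\tag{1}$$

in which both the centers $a_i$ and the univariate profiles $g_i$ are adapted to the target. If the profiles are generated by one fixed function, (1) is a radial basis function network. Upper and lower bounds for such networks can be found in [4, 12].

For free but regular profiles, Maiorov [11] showed that $W_2^r$ is approximated in $L^2$ with order $n^{-r/(d-1)}$. Lin, Cao and Xu [10] took centers on the unit sphere and profiles in $L^2$. They stated the order $n^{-(r-d(1/p-1/2)_+)/(d-1)}$ for $W_p^r$. They derived it from the assertion that, on every radial target, $n^{d-1}$ terms perform like polynomials of degree comparable to $n$. For ridge functions, comparisons of this kind are due to Oskolkov [13] and to Konovalov, Leviatan and Maiorov [8, 9]. The results of [10] are not used below. (We could not verify the step after formula (4) there, in which one linear condition per center removes a term involving many functionals of the profile.)

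The lower bounds in [10] carry two restrictions. The centers lie on the sphere, and every profile is square integrable, although the manifold $\mathcal R_n$ is first defined there with arbitrary real profiles. How much can be gained by lifting these restrictions while keeping the centers out of the open ball? We answer this question for $d\ge4$. On radial targets, lifting either restriction reduces $n^{d-1}$ terms to $O(n)$. Our main result is that lifting both gains nothing further in order, for any radial target.

The construction on the sphere is short and uses the axiom of choice. It develops a device of Aliev [1], who used algebraically independent points on a conic to write a quadratic polynomial as a sum of seven irregular ridge functions.

Most of the work lies in the lower bound. The summands in (1) need not be measurable, so they cannot be integrated. For ridge functions one isolates a summand by differences that annihilate the others [2], but radial functions are not invariant under translations. We use instead a local difference equation under rigid motions. Kiss and Laczkovich [7] treated global equations of this type whose weights have nonzero sum. Our weights sum to zero, and we argue with valuations, in the spirit of Bergman [3]. We then construct test functions from spherical harmonics about a moving base point.

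Section 2 contains the notation and lemmas. The theorems are stated in Section 3 and proved in Section 4.

## 2 Preliminaries

Let $\mathcal E_n$ be the set of sums (1) with $|a_i|\ge1$ and arbitrary $g_i:[0,\infty)\to\mathbb R$. Let $\mathcal R_n$ be the subset with $a_i\in\mathbb S^{d-1}$, and $\mathcal E_n^{\rm pol}$ the subset with polynomial profiles. We may always assume that the centers are distinct. Put

$$E(f,U):=\inf_{R\in U\cap L^2(\mathbb B^d)}\|f-R\|_{L^2(\mathbb B^d)},\qquad E(W,U):=\sup_{f\in W}E(f,U).$$

For $r\in\mathbb N$ and $1\le p\le\infty$, the class $W_p^r$ is defined by $\sum_{|\mathbf k|=r}\|D^{\mathbf k}f\|_{L^p(\mathbb B^d)}\le1$. Its members that depend only on $|x|$ form $W_p^{*,r}$. The polynomials of degree at most $k$ form $\mathcal P_k$. Unless stated otherwise, $c,C$ are positive constants depending only on $d$.

We write $B(s)$ for the open ball of radius $s$ about $0$. The sphere and $SO(d)$ carry their invariant probability measures. Let $\mathcal H_l$ be the space of homogeneous harmonic polynomials of degree $l$, with the norm of $L^2(\mathbb S^{d-1})$, and let $D_l$ be its dimension. The element $Z_{l,x}\in\mathcal H_l$ represents evaluation at $x$, so $\|Z_{l,e}\|^2=D_l$ for $|e|=1$. Standard facts on spherical harmonics can be found in [5].

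Put $\tau_hH:=H(\cdot+h)$ and $\Delta_h:=\tau_h-1$. A *generalized polynomial* is a finite sum of functions $A_k(x,\dots,x)$, where $A_k$ is symmetric and additive in each of its $k$ arguments. We shall use that rotations with rational entries are dense in $SO(d)$, which follows from the Cayley transform.

The first lemma is the case $q=2$ of [9, Theorem 1].

**Lemma 1.** *If $r>d(1/p-1/2)$, then $E(W_p^{*,r},\mathcal P_n)\asymp E(W_p^r,\mathcal P_n)\asymp n^{-r+d(1/p-1/2)_+}$ as $n\to\infty$.*

The second lemma supplies the upper bounds on the sphere.

**Lemma 2.** *If $d\ge2$ and $n>4(d-1)k$, then $\mathcal P_k\subset\mathcal R_n$.*

*Proof.* Let $\gamma(t)=(t,\dots,t^{d-1})$ and $a(t)=(2\gamma,|\gamma|^2-1)/(1+|\gamma|^2)\in\mathbb S^{d-1}$. Then

$$\ell(t,x):=(1+|\gamma|^2)|x-a(t)|^2=(|x|^2+1+2x_d)-4\sum_{j<d}t^jx_j+|\gamma|^2(|x|^2+1-2x_d)$$

has rational coefficients and degree $2d-2$ in $t$. The span of the functions $\ell(b,\cdot)$, $b\in\mathbb R$, contains $x_1,\dots,x_d$. It therefore suffices to represent $P=\prod_{j=1}^{k'}\ell(b_j,\cdot)$, $0\le k'\le k$, with fixed centers. Take $a_i=a(t_i)$, where $t_1,\dots,t_n$ are algebraically independent over $\mathbb Q$.

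By linear duality (cf. [6]), we must show that $\sum c_\nu P(x_\nu)=0$ whenever a finite combination $\sum c_\nu\delta_{x_\nu}$ annihilates all functions of $\ell(t_i,\cdot)$, for each $i$.

Let $A$ be the $\mathbb Q$-algebra generated by the $t_i$ and the coordinates of the $x_\nu$. Put $\varphi_j(t)=t+\varepsilon t(b_j-t)$. For small $\varepsilon>0$ there are homomorphisms $\sigma_j:A\to\mathbb R$ with $\sigma_j(t_i)=\varphi_j(t_i)$ that tend pointwise to the identity as $\varepsilon\to0$. To obtain them, complete the $t_i$ to a transcendence basis of the fraction field, keep the added elements fixed, and move a primitive element by the implicit function theorem.

Since $\sigma_j(\ell(t_i,x_\nu))=\ell(\varphi_j(t_i),\sigma_jx_\nu)$, the polynomial

$$\Psi(t)=\sum_\nu c_\nu\prod_j\ell(\varphi_j(t),\sigma_jx_\nu)$$

vanishes at every $t_i$. Its degree is less than $n$, so $\Psi=0$. Evaluate at $t=1/\varepsilon$, where $\varphi_j=b_j$, and let $\varepsilon\to0$. □

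The next three lemmas deal with the lack of measurability.

**Lemma 3.** *Let $d\ge3$. Let $b_j:[0,\delta)\to\mathbb R^d$ be finitely many continuous curves with distinct initial points, and let $c_j\ne0$. There is $\eta>0$ such that every $H:\mathbb R^d\to\mathbb C$ satisfying*

$$\sum_jc_jH(x+\varepsilon\rho b_j(\varepsilon))=0\qquad(|x|<\delta,\ 0<\varepsilon<\delta,\ \rho\in SO(d),\ \|\rho-I\|<\delta)\tag{2}$$

*agrees on $B(\eta)$ with a generalized polynomial.*

*Proof.* Let $T$ and $\mathcal G$ be the groups of germs at $\varepsilon=0$ of continuous curves in $\mathbb R^d$ and in $SO(d)$. Constant germs embed $\mathbb R^d$ in $T$. In the group algebra $\mathbb C[T]$, with basis $(\tau_y)$, let $\mathcal A$ be the ideal generated by

$$W_\rho=\sum_jc_j\tau_{\rho b_j},\qquad\rho\in\mathcal G,\quad\|\rho(0)-I\|<\delta.$$

*Step 1. For each $h\in\mathbb R^d$ there is a nonzero polynomial $p$ with $p(\tau_h)\in\mathcal A$.*

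Otherwise some prime ideal $\mathfrak p\supset\mathcal A$ avoids all these elements, and $\tau_h$ is transcendental over $\mathbb C$ in the fraction field of $\mathbb C[T]/\mathfrak p$. By Chevalley's extension theorem this field has a valuation $v$, trivial on $\mathbb C$, with $v(\tau_h)>0$. Then $L(y):=v(\tau_y)$ is a $\mathbb Q$-linear map from $T$ to the divisible hull of the value group.

Call a finite family $(y_j)\subset T$ *covering* if there is a nonempty open $U\subset SO(d)$ such that, whenever $\rho\in\mathcal G$ and $\rho(0)\in U$, some $L(\rho y_j)$ vanishes. In a vanishing sum of nonzero terms, two terms have equal valuation. Hence the differences $b_j-b_k$, $j\ne k$, form a covering family. None of them vanishes at $\varepsilon=0$.

If $(y_j)$ is covering, then for every $\rho\in\mathcal G$ there is $j$ such that $L(\rho My_j)=0$ for all rational matrices $M$. Indeed, otherwise each space $\{M:L(\rho My_j)=0\}$ lies in the kernel of a nonzero rational linear form. The product of these forms vanishes on the rational rotations in $\rho(0)^{-1}U$. By density and analyticity, one form vanishes on $SO(d)$. This is impossible, because $SO(d)$ spans all matrices when $d\ge3$.

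Thus a family remains covering if we apply a separate rational matrix to each member, or a common element of $\mathcal G$ to all members. By rational matrices, bring our family to the form $(s_je_3)$ with $s_j(0)>1$. Replace $s_1e_3$ by $s_1e_1$ and rotate the $(e_1,e_2)$-plane through $\arccos(1/s_1)$. This fixes the other members. Now apply $y\mapsto(y\cdot e_1)e_3$ to the first member, which becomes $e_3$. Repeating this, we find that $(e_3,\dots,e_3)$ is covering. So $L$ vanishes on $\mathbb S^{d-1}$, hence on $\mathbb R^d$, contradicting $L(h)>0$.

*Step 2. For $|h|=1$, some power of $\tau_h-1$ lies in $\mathcal A$.*

A relation $p(\tau_h)\in\mathcal A$ involves finitely many generators, so it persists under small rotations of $h$. By compactness, one $p$ serves for all unit vectors.

Fix a prime ideal containing $\mathcal A$, and let $\chi(h)$ be the class of $\tau_h$ modulo this ideal. Then $\chi$ takes finitely many values on the sphere. Every point of the closed unit ball is a sum of two unit vectors, so $\chi$ takes a finite number $N$ of values on that ball. For $|h|=1$, two of the powers $\chi(h/N!)^j$, $0\le j\le N$, coincide. Hence $\chi(h)=1$. Thus $\tau_h-1$ belongs to the radical of $\mathcal A$.

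*Step 3.* By compactness again, there are $K$ and finitely many identities

$$(\tau_h-1)^K=\sum_\nu\lambda_\nu\tau_{y_\nu}W_{\rho_\nu}$$

whose admissible small rotations cover all unit vectors $h$. Evaluate the germs in these identities at one small $\varepsilon$, multiply all shifts by $\varepsilon$, and use (2). This gives $\Delta_h^KH(x)=0$ for $|h|=\varepsilon$ and $|x|<\delta/2$.

We may assume $12K\varepsilon<\delta$. From $\Delta_{h+h'}=\tau_h\Delta_{h'}+\Delta_h$ we get $\Delta_h^mH(x)=0$ for $m=2K$, $|h|\le2\varepsilon$ and $|x|<\delta/4$. The classical identity

$$\Delta_{h_1}\cdots\Delta_{h_m}=\sum_{S\subset\{1,\dots,m\}}(-1)^{|S|}\tau_{\sum_{j\in S}h_j}\Delta^m_{-\sum_{j\in S}h_j/j}$$

shows that all small mixed differences of order $m$ vanish near $0$.

Therefore $\Delta_{h_1}\cdots\Delta_{h_{m-1}}H(x)$ is locally independent of $x$ and locally additive in each $h_j$. It extends by rational homogeneity to a symmetric multiadditive map $A$. Subtracting $A(x,\dots,x)/(m-1)!$ from $H$ lowers $m$ by one on a smaller ball. Induction completes the proof, and none of the radii depends on $H$. □

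For the system arising from radial functions, the degree of these generalized polynomials is at most linear in $n$.

**Lemma 4.** *Let $d\ge3$, let $a_1,\dots,a_n\in\mathbb R^d$ be distinct, and let $\delta>0$. There is $\eta>0$ such that all functions $H_i:\mathbb R^d\to\mathbb C$ with*

$$\sum_iH_i(x-\rho a_i)=0\qquad(|x|<\delta,\ \rho\in SO(d))\tag{3}$$

*satisfy $\Delta_h^{dn}H_i(-a_i)=0$ for $|h|<\eta$.*

*Proof.* Choose a skew-symmetric $S$ for which the $Sa_i$ are distinct. Then choose real $t_1,\dots,t_n$ for which the vectors $\sum_it_{\pi(i)}Sa_i$, indexed by permutations $\pi$, are distinct. They are the initial points of the curves

$$b_\pi(\varepsilon)=\varepsilon^{-1}\sum_i\big(a_i-e^{-\varepsilon t_{\pi(i)}S}a_i\big).$$

With $\rho_j=\rho e^{-\varepsilon t_jS}$, equation (3) gives a square system for the functions $H_i(\cdot-a_i)$. Its matrix $(\tau_{a_i-\rho_ja_i})$ has commuting entries and determinant

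$$\tau_{\sum_i(a_i-\rho a_i)}\sum_\pi\operatorname{sgn}(\pi)\,\tau_{\varepsilon\rho b_\pi(\varepsilon)}.$$

All shifts are small when $\varepsilon$ and $\|\rho-I\|$ are small. Multiplying by the adjugate matrix, we see that each $H_i(\cdot-a_i)$ satisfies (2) with a smaller $\delta$. So $H_i$ equals a generalized polynomial $Q_i$ on a neighborhood of $-a_i$ that is independent of the solution. It remains to show that the largest degree $D$ of the $Q_i$ is less than $dn$.

Extend the multiadditive maps $\mathbb Q(\mathrm i)$-multilinearly to $\mathbb C^d=\mathbb R^d\otimes_{\mathbb Q}\mathbb Q(\mathrm i)$. On every finite-dimensional $\mathbb Q(\mathrm i)$-subspace, $Q_i$ is then an ordinary polynomial in the coordinates. Let $\Sigma$ be the set of complex matrices $M$ such that $\sum_iQ_i(x-Ma_i)=0$ for all $x\in\mathbb C^d$. It contains all real rotations near $I$, because a generalized polynomial that vanishes near $0\in\mathbb R^d$ is zero.

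Let $M_1,M_2$ be complex matrices, and suppose that $M_1\sigma M_2\in\Sigma$ for all rational rotations $\sigma$ in a nonempty open subset of $SO(d)$. Then the same holds for all $\sigma\in SO(d,\mathbb Q(\mathrm i))$. Indeed, the condition is polynomial in $\sigma$, and those rotations are Zariski dense in $SO(d,\mathbb C)$. One application of this principle gives $SO(d)\subset\Sigma$. Two more give

$$\rho_1\sigma\rho_2\sigma'\rho_3\in\Sigma\qquad(\rho_j\in SO(d),\ \sigma,\sigma'\in SO(d,\mathbb Q(\mathrm i))).$$

Let $w=(e_1+\mathrm ie_2)/\sqrt2$ and $P=w\bar w^{T}$. For rational $u\ne0$ take

$$\sigma=\sigma'=uP+u^{-1}\bar P+(I-P-\bar P),$$

and replace $x$ by $u^2x$. Let $Q_i^*$ be the part of $Q_i$ of degree $D$. The coefficient of $u^{2D}$ gives

$$\sum_iQ_i^*(x-\omega\alpha_iv)=0,\qquad\omega=\bar w^T\rho_2w,\quad\alpha_i=\bar w^T\rho_3a_i,\quad v=\rho_1w.\tag{4}$$

Rotations of the $(e_2,e_3)$-plane give every $\omega\in[0,1]$, and rotations of the $(e_1,e_2)$-plane change its argument freely. By rational homogeneity, (4) holds for all $\omega\in\mathbb C$.

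Fix $\rho_3$ so that the $\alpha_i$ are distinct. The shift $(x,\omega)\mapsto(x+\zeta\alpha_jv,\omega+\zeta)$ fixes the $j$-th term of (4) and moves the argument of the $i$-th term by $\zeta(\alpha_j-\alpha_i)v$. Taking the corresponding differences for all $j\ne i$, we find that any $n-1$ differences with steps in $\mathbb Cv$ annihilate $Q_i^*$. Its symmetric $D$-additive form therefore vanishes whenever $n-1$ arguments lie in $\mathbb Cv$.

The vectors $\rho_1w$ contain a basis of $\mathbb C^d$. If $D\ge dn$, expansion in this basis shows that every $Q_i^*$ is zero, a contradiction. □

We can now identify moments that vanish for every integrable sum.

**Lemma 5.** *Let $d\ge3$. Let $R$ be a sum (1) with nonzero centers and arbitrary profiles, and suppose $R\in L^1(B(s_0))$. If $l\ge dn$ and $Y\in\mathcal H_l$ vanishes at all the centers, then*

$$\int_{\mathbb S^{d-1}}R(s\theta)Y(\theta)\,d\theta=0\qquad\text{for almost every }s<s_0.$$

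*Proof.* Put $N=dn$ and $G_i(x)=g_i(|x|^2)$, so that $R(\rho^{-1}x)=\sum_iG_i(x-\rho a_i)$. Fix a small $\delta$, take $\eta<\delta/N$ from Lemma 4, and let $|h|<\eta$.

The finitely supported functional $\Delta_h^NH_i(-a_i)$ vanishes on all solutions of (3). By linear duality it is a finite linear combination of left sides of (3). Applying this identity to $H_j=G_j(x+\cdot)$ gives

$$\Delta_h^NG_i(x-a_i)=\sum_\nu c_\nu R(\rho_\nu^{-1}(x+x_\nu)),\qquad|x_\nu|<\delta.$$

The right side is integrable on $B(s_0-\delta)$. Moreover,

$$\Delta_h^NG_i(x-\rho a_i)=\Delta^N_{\rho^{-1}h}G_i(\rho^{-1}x-a_i).$$

Hence $u_i:=\Delta_h^NG_i$ is integrable on every ball $B(s_0-\delta)-\rho a_i$.

Fix $e\in\mathbb S^{d-1}$ and put $\Phi(x)=\int Y(\rho^{-1}e)R(\rho^{-1}x)\,d\rho$. For almost every $x\in B(s_0-2\delta)$,

$$\Delta_h^N\Phi(x)=\sum_i\int Y(\rho^{-1}e)\,u_i(x-\rho a_i)\,d\rho.$$

In the $i$-th integral we may average $Y$ over the stabilizer of $a_i$. This average is a multiple of $Z_{l,a_i}$ that vanishes at $a_i$, so it is zero. Thus $\Delta_h^N\Phi=0$ for all small $h$, and $\Phi$ is almost everywhere a polynomial of degree less than $N$ on $B(s_0-2\delta)$.

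On the other hand, rotation invariance gives

$$\Phi(s\theta)=D_l^{-1}Z_{l,e}(\theta)\int R(s\omega)Y(\omega)\,d\omega.$$

Polynomials of degree less than $l$ are orthogonal to $\mathcal H_l$ on spheres about $0$. So the last integral vanishes for almost every $s<s_0-2\delta$. Let $\delta\to0$. □

For $y\ne0$ and $e=y/|y|$, define

$$\lambda_l(y):=D_l^{-1}\operatorname{dist}\big(Z_{l,e},\ \operatorname{span}\{Z_{l,a_i-y}:1\le i\le n\}\big)^2.$$

The next lemma bounds this quantity on average. It is the only place where $d\ge4$ is needed.

**Lemma 6.** *Let $d\ge4$, $|a_i|\ge1$ and $0<t<1$. If $l\ge Cn$, then $\int_{\mathbb S^{d-1}}\lambda_l(te)\,de\ge1/4$.*

*Proof.* Let $Ax=(x_1+\mathrm ix_2,x_3+\mathrm ix_4)\in\mathbb C^2$. The kernel $\int\langle A\rho x,A\rho y\rangle^l\,d\rho$ is rotation invariant and is harmonic and homogeneous of degree $l$ in each variable. It is therefore a positive multiple of $\langle Z_{l,x},Z_{l,y}\rangle$. With $b_i=a_i-te$, this yields

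$$\lambda_l(te)\ge\frac{\int\operatorname{dist}\big((A\rho e)^{\otimes l},\ \operatorname{span}_i(A\rho b_i)^{\otimes l}\big)^2\,d\rho}{\int|A\rho e|^{2l}\,d\rho}.\tag{5}$$

Choose $e$ and $\rho$ independently and uniformly. Then $u=A\rho e/|A\rho e|$ is uniform on the unit sphere of $\mathbb C^2$, and $u$, $|A\rho e|$, $\rho$ are independent. Put $v_i=A\rho a_i/|a_i|$ and $\beta_i=|\det(u,v_i)|$. We claim that, for a suitable $\Lambda=\Lambda(d)$, the event

$$\#\{i:\beta_i\le s\}\le8\Lambda ns^2\quad\text{for all }s>0\tag{6}$$

has probability at least $1/2$.

Let $I_k=\{i:2^{-k-1}<|v_i|\le2^{-k}\}$ for $k\ge0$. Its expected size is at most $Cn16^{-k}$. On unit vectors, $|\det|$ defines the chordal metric of $\mathbb{CP}^1$, in which a ball of radius $s\le1$ has measure $s^2$. Let $M_k$ be the Hardy–Littlewood maximal function of the counting measure of the points $[v_i]$, $i\in I_k$. The weak type inequality gives

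$$\Pr\{M_k(u)>\Lambda n8^{-k}\}\le C2^{-k}/\Lambda.$$

Outside these events, the count in (6) is at most $\sum_k4^{k+1}s^2\Lambda n8^{-k}=8\Lambda ns^2$. This proves the claim.

Assume (6), and use the unitary coordinates $z_1=\langle z,u\rangle$, $z_2=\det(u,z)$. At $z=A\rho b_i$ we have $|z_1|\le2|a_i|$ and $|z_2|=|a_i|\beta_i$. So the ratio $\xi_i=z_1/z_2$ at this point satisfies $|\xi_i|\le2/\beta_i$. Put

$$q(\zeta)=\prod_i(1-\xi_i^3\zeta^3)=\sum_kq_k\zeta^k.$$

By (6),

$$\log|q(\zeta)|\le\sum_{j\ge1}\log\Big(1+\big(32\Lambda n|\zeta|^2/j\big)^{3/2}\Big)\le Cn|\zeta|^2.$$

Cauchy's estimate on the circle $|\zeta|^2=k/n$ gives $|q_k|^2\le(Cn/k)^k$ for $k\ge1$.

For $l\ge3n$, the form $z_1^lq(z_2/z_1)$ is a homogeneous polynomial. It vanishes at each $A\rho b_i$ and equals $|A\rho e|^l$ at $A\rho e$. As a functional on symmetric tensors it has squared norm

$$\sum_k|q_k|^2\binom lk^{-1}\le\sum_{k\ge0}(Cn/l)^k\le2$$

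when $l/n$ is large. So on the event (6), the squared distance in (5) is at least $|A\rho e|^{2l}/2$. This event is independent of $|A\rho e|$, and the denominator of (5) does not depend on $e$. Averaging (5) finishes the proof. □

The last lemma is a division formula that keeps exact track of supports. We use $\hat g(\xi)=\int g(x)e^{-\mathrm ix\cdot\xi}dx$. Let $PW_\sigma$ consist of the Fourier transforms of functions in $L^2[-\sigma,\sigma]$, and put

$$\mathcal J_k(z):=z^{1-d/2}J_{k+d/2-1}(z),\qquad\|\psi\|_*^2:=\int_{\mathbb R}|\psi(z)|^2|z|^{d-1}dz.$$

Here $J_\mu$ is the Bessel function, and $\mathcal J_k$ is entire with parity $(-1)^k$.

**Lemma 7.** *There is an integer $K=K(d)$ with the following property. Let $l\ge d$. Let $g\in C_c^\infty(-1,1)$ be even, with vanishing moments of order less than $Kl$, and put $\psi=\hat g$. For $1/16\le t\le1/8$ and $k=l,l+1$ there are $\phi_{k,t}\in PW_{1-t}$ such that $z^{-k}\phi_{k,t}(z)$ is even and entire, and*

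$$\psi(z)=\sum_{k=l}^{l+1}\phi_{k,t}(z)\mathcal J_k(tz),\qquad\|\phi_{k,t}\|_{L^2(\mathbb R)}\le C\|\psi\|_*.$$

*Moreover, $\phi_{k,t}(z)$ is continuous in $(t,z)$ and is $O(|z|^{-d})$ on $\mathbb R$, uniformly in $t$.*

*Proof.* Put $M=Kl$. We first split $g$ into two mirror images, each retaining a fixed proportion of the vanishing moments. Taylor's formula gives, for real $z$,

$$|\psi(z)|\le\|g\|_1(e|z|/M)^M.\tag{7}$$

Let $m=\lfloor M/50\rfloor$, and let $G$ be the compactly supported $m$-th primitive of $g$. Using (7) for $|z|\le M/3$ together with Plancherel's theorem, we get

$$\|g\|_{H^{(d-1)/2}}\le C\|\psi\|_*,\qquad\|G\|_2\le C(3/M)^m\|g\|_2.$$

Fix a smooth $\chi_0:\mathbb R\to[0,1]$ that vanishes on $[1/4,\infty)$ and satisfies $\chi_0(x)+\chi_0(-x)=1$. As in Ehrenpreis's construction, convolve it $m$ times with the uniform density on $[-1/(4m),1/(4m)]$. The result $\chi$ has the same symmetry and vanishes on $[1/2,\infty)$. Its derivatives are bounded by those of $\chi_0$, and also $|\chi^{(j)}|\le(4m)^j$ for $j\le m$. Integrating by parts, we obtain for $j\le m$

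$$\Big|\int x^j\chi g\,dx\Big|\le C(5m)^m(3/M)^m\|g\|_2\le Ce^{-m}\|g\|_2.$$

Let $p_j$ be the orthonormal polynomials for the weight $w=(1/4-x^2)_+^{2d}$. By their three-term recurrence, the absolute values of the coefficients of $p_j$ sum to at most $C^{j+1}$. Hence, for $M'=\lfloor cM\rfloor$ with $c$ small, the function

$$\beta=w\sum_{j<M'}\Big(\int\chi g\,p_j\Big)p_j$$

satisfies $\|\beta\|_{C^d}\le C\|g\|_2$. It is odd, because the terms with even $j$ vanish.

Thus $g_0=\chi g-\beta$ is supported in $[-1,1/2]$, and its moments of order less than $M'$ vanish. Its transform $\psi_0$ is $O(|z|^{-2d})$ on $\mathbb R$ and satisfies

$$\psi(z)=\psi_0(z)+\psi_0(-z),\qquad\|g_0\|_1+\|\psi_0\|_*\le C\|\psi\|_*.\tag{8}$$

Next, with $\mu=k+d/2-1$, define

$$T_k(z)=\frac{\pi}{2\mathrm i}z^{d/2}\Big(H^{(2)}_\mu(z)-\kappa E_1(2\mathrm iz)J_\mu(z)\Big).$$

Here $H^{(2)}_\mu$ is the Hankel function and $E_1$ is the exponential integral, with principal branches for $\operatorname{Im}z<0$. We take $\kappa=0$ for odd $d$, and $\kappa=2\mathrm i/\pi$ for even $d$. In the even case the logarithmic terms cancel. So $T_k$ is always single valued, with at most a pole at $0$, and $T_0,T_1$ are entire. The Bessel recurrence and Wronskian [14, Chapter III] give

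$$T_{k+1}=\frac{2k+d-2}{z}T_k-T_{k-1},\qquad\mathcal J_lT_{l+1}-\mathcal J_{l+1}T_l=1.\tag{9}$$

For $k=l,l+1$, the pole has order at most $l$, and for real $z$

$$|T_k(z)|\le(Cl/|z|)^l\quad(0<|z|\le8l),\qquad|T_k(z)|\le C|z|^{(d-1)/2}\quad(|z|\ge4l).\tag{10}$$

The first bound follows from the recurrence. The second follows from $|H_\mu^{(2)}(z)|^2\le\frac2\pi(z^2-\mu^2)^{-1/2}$ [14, §13.74]. By the standard asymptotic expansions, up to a polynomial factor $T_k$ is bounded at infinity by $e^{\operatorname{Im}z}$ in the lower half-plane and by $e^{3\operatorname{Im}z}$ in the upper one.

Put $V_l=T_{l+1}$, $V_{l+1}=-T_l$, and

$$\phi_{k,t}(z)=\psi_0(z)V_k(tz)+(-1)^k\psi_0(-z)V_k(-tz).$$

The required decomposition follows from (8) and (9). For large $K$, the function $\phi_{k,t}$ is entire, has parity $(-1)^k$, and vanishes at $0$ to order at least $M'-l\ge l+1$. Its exponential type is at most $\max\{1-t,\frac12+3t\}=1-t$.

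By (8) and (10), its $L^2$ norm on $|z|\ge64l$ is at most $C\|\psi\|_*$, and it has the stated decay. On $|z|\le64l$, combine (10) with (7), applied to $g_0$ and $M'$. For large $K$ this gives $|\phi_{k,t}|\le2^{-l}\|g_0\|_1$ there. The Paley–Wiener theorem completes the proof. □

## 3 Main results

The first theorem gives the rate when no regularity is imposed on the profiles. Compared with the rate stated in [10] for square integrable profiles, the exponent is multiplied by $d-1$.

**Theorem 1.** *Let $d\ge4$, $r\in\mathbb N$, $1\le p\le\infty$ and $r>d(1/p-1/2)$. Then, as $n\to\infty$,*

$$E(W_p^{*,r},\mathcal R_n)\asymp E(W_p^r,\mathcal R_n)\asymp n^{-r+d(1/p-1/2)_+}.$$

*If $d=3$ and $p\ge2$, then $E(W_p^r,\mathcal R_n)\asymp n^{-r}$. Both statements also hold for $\mathcal E_n$. The constants depend only on $d,r,p$.*

The second theorem concerns each radial function separately.

**Theorem 2.** *Let $d\ge4$. There are $c,C>0$, depending only on $d$, such that for every $n\ge1$ and every $f\in L^2(\mathbb B^d)$ depending only on $|x|$,*

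$$E(f,\mathcal E_n)\ge c\,E(f,\mathcal P_{Cn}).\tag{11}$$

*In the other direction, the subsets $\mathcal R_n$ and $\mathcal E_n^{\rm pol}$ of $\mathcal E_n$ satisfy*

$$E(f,\mathcal R_n)\le E\big(f,\mathcal P_{\lfloor(n-1)/(4d-4)\rfloor}\big),\qquad E(f,\mathcal E_n^{\rm pol})\le E(f,\mathcal P_{n-1}).\tag{12}$$

We do not know whether (11) holds for $d=2$ or $d=3$.

## 4 Proofs of the main results

*Proof of Theorem 2.* We begin with (11). Fix $R\in\mathcal E_n\cap L^2(\mathbb B^d)$. Let $l=C_0n$, where the integer $C_0=C_0(d)\ge d$ is large enough for Lemma 6, and let $M=Kl$.

Let $h_0\in C_c^\infty(\mathbb B^d)$ be radial and orthogonal to $\mathcal P_M$. We shall construct $h\in L^2(\mathbb B^d)$ such that

$$\int Rh=0,\qquad\int fh=\int fh_0,\qquad\|h\|_2\le C\|h_0\|_2.\tag{13}$$

Put $g(s)=\int h_0(s,x')\,dx'$ and $\psi=\hat g$. Then $\hat h_0(\xi)=\psi(|\xi|)$ and $\|\psi\|_*=C\|h_0\|_2$. Let $\phi_{k,t}$, $k=l,l+1$, be given by Lemma 7.

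For $y=te$ with $|e|=1$ and $1/16\le t\le1/8$, let $Y_{k,y}$ be the orthogonal projection of $Z_{k,e}/D_k$ onto

$$\{Y\in\mathcal H_k:Y(a_i-y)=0\ \text{for all }i\}.$$

It depends measurably on $y$, and

$$Y_{k,y}(e)=\lambda_k(y),\qquad\|Y_{k,y}\|^2\le1/D_k.\tag{14}$$

Define $h_{k,y}$ by

$$\hat h_{k,y}(\xi)=e^{-\mathrm iy\cdot\xi}\,Y_{k,y}(\xi/|\xi|)\,\phi_{k,t}(|\xi|).$$

These functions form a bounded family in $L^2(\mathbb R^d)$. Since $z^{-k}\phi_{k,t}$ is even and belongs to $PW_{1-t}$, the Paley–Wiener theorem shows that $h_{k,y}$ vanishes almost everywhere outside $y+B(1-t)\subset\mathbb B^d$. By the Hecke–Bochner formula, $h_{k,y}(y+s\theta)$ is a function of $s$ times $Y_{k,y}(\theta)$. Lemma 5, applied to $R(y+\cdot)$, therefore gives $\int Rh_{k,y}=0$.

The Funk–Hecke formula and (14) show that the mean of $\hat h_{k,y}$ over the sphere $|\xi|=z$ is

$$c_d(-\mathrm i)^k\lambda_k(y)\,\mathcal J_k(tz)\,\phi_{k,t}(z),\qquad c_d=2^{d/2-1}\Gamma(d/2).$$

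Let $\omega_d$ be the area of $\mathbb S^{d-1}$, and put

$$w_k(t)=\frac{16\,\mathrm i^k}{c_d\,\omega_d\,t^{d-1}\int\lambda_k(te)\,de},\qquad h_k=\int_{1/16\le|y|\le1/8}w_k(|y|)\,h_{k,y}\,dy,\qquad h=h_l+h_{l+1}.$$

By Lemma 6, $|w_k|\le C$. Clearly $\int Rh=0$. By Lemma 7, the mean of $\hat h$ over $|\xi|=z$ is

$$16\int_{1/16}^{1/8}\sum_k\phi_{k,t}(z)\mathcal J_k(tz)\,dt=\psi(z).$$

So the radial part of $h$ is $h_0$, and $\int fh=\int fh_0$.

To estimate the norm, write $\phi_{k,t}(z)=\int_{-1}^1u_{k,t}(s)e^{-\mathrm isz}ds$. Consider the functions

$$F_{k,s}(\xi)=\int_{1/16\le|y|\le1/8}e^{-\mathrm iy\cdot\xi}\,w_k(|y|)\,u_{k,|y|}(s)\,Y_{k,y}\,dy,$$

with values in the complexification of $\mathcal H_k$. The number $\hat h_k(\xi)$ is the value at $\xi/|\xi|$ of the harmonic $\int_{-1}^1e^{-\mathrm is|\xi|}F_{k,s}(\xi)\,ds$. Hence

$$|\hat h_k(\xi)|^2\le2D_k\int_{-1}^1\|F_{k,s}(\xi)\|^2ds.$$

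Plancherel's theorem in the variable $y$, together with (14), gives

$$\|h_k\|_2^2\le C\sup_t\|u_{k,t}\|_2^2\le C\|\psi\|_*^2\le C\|h_0\|_2^2.$$

This proves (13), and consequently

$$\Big|\int fh_0\Big|=\Big|\int(f-R)h\Big|\le C\|f-R\|_2\|h_0\|_2.$$

Since $\mathcal P_M$ is finite dimensional, the admissible $h_0$ are dense among the radial functions orthogonal to $\mathcal P_M$. The orthogonal projection onto $\mathcal P_M$ commutes with rotations. So the supremum of the left side over $\|h_0\|_2\le1$ equals $E(f,\mathcal P_M)$, and (11) follows.

The first inequality in (12) follows from Lemma 2. For the second, let $P$ be the best approximation to $f$ from $\mathcal P_{n-1}$. It is a polynomial in $|x|^2$, and $\Delta_{-e_1}^nP=0$. Thus

$$P(x)=\sum_{j=1}^n(-1)^{j-1}\binom njP(x-je_1),$$

which belongs to $\mathcal E_n^{\rm pol}$. □

*Proof of Theorem 1.* The upper bounds follow from Lemmas 1 and 2. For $d\ge4$, the lower bounds follow from (11) and Lemma 1, since $W_p^{*,r}\subset W_p^r$ and $\mathcal R_n\subset\mathcal E_n$.

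Let $d=3$, $p\ge2$ and $l=16n$. A uniformly random unit vector $Y\in\mathcal H_l$ satisfies $\mathbb EY(\theta)^2=1$ and $\mathbb EY(\theta)^4\le3$, so $\mathbb E\|Y\|_1\ge1/2$. Hence there are orthonormal $Y_1,\dots,Y_l\in\mathcal H_l$ with $\sum_j\|Y_j\|_1\ge l/2$.

Let $F_j$ be a de la Vallée Poussin mean of $\operatorname{sgn}Y_j$ [5, Chapter 2]. It is a spherical polynomial of degree at most $2l$ with $\|F_j\|_\infty\le C$, and it has the same component $X_j$ in $\mathcal H_l$ as $\operatorname{sgn}Y_j$. In particular, $\|X_j\|\le1$. For any orthogonal projection $\Pi$ of rank at most $n$ on $\mathcal H_l$,

$$\frac l2\le\sum_j\langle X_j,Y_j\rangle\le\sqrt{ln}+\sqrt l\,\Big(\sum_j\|(I-\Pi)X_j\|^2\Big)^{1/2}.$$

Therefore $\sum_j\|(I-\Pi)X_j\|^2\ge l/16$.

Fix a nonzero real $\chi\in C_c^\infty(0,1)$ and put

$$f(s\theta)=c_rl^{-r}\sum_{j=1}^l\chi(2ls-l-j+1)F_j(\theta).$$

The terms are supported in disjoint shells within $1/2<s<1$. By Bernstein's inequality on the sphere, $f\in W_p^r$ if $c_r>0$ is small enough.

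Given $R\in\mathcal E_n\cap L^2(\mathbb B^3)$, let $\Pi$ project onto the span of the $Z_{l,a_i}$. By Lemma 5, the component of $R(s\,\cdot)$ in $\mathcal H_l$ lies in this span for almost every $s$. Integrating over the shells, we obtain

$$\|f-R\|_2^2\ge c_r'\,l^{-2r-1}\sum_j\|(I-\Pi)X_j\|^2\ge c_r''\,n^{-2r}.$$

This is the remaining lower bound. □
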